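# Tight Guarantees for k-Submodular Maximization with a Knapsack and a Matroid Constraint: Polynomial Time for k ≥ 6, Polynomially Many Value Queries for k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a nonnegative, possibly non-monotone $k$-submodular function under one knapsack and one matroid constraint. For every $k\ge3$ and fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected approximation ratio $\min\{\frac6{11},\frac{k}{2k-1}\}-\varepsilon$. For $k\ge6$ this is optimal in the value oracle model. For every fixed $k\ge2$, we also characterize the best ratio attainable with polynomially many value queries as a variational constant $\alpha_k$. The algorithm in this second result is not claimed to run in polynomial time.

**Keywords:** $k$-submodularity · Knapsack constraint · Matroid constraint · Approximation algorithm · Query complexity

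## 1 Introduction

Let $G$ be a set of $n$ elements. We view a member of $(k+1)^G$ as a labeling $\boldsymbol x:G\to\{0,1,\dots,k\}$, whose support $U(\boldsymbol x)$ is the set of elements with a nonzero label. The labeling $\boldsymbol x\sqcap\boldsymbol y$ keeps the labels on which $\boldsymbol x$ and $\boldsymbol y$ agree. The labeling $\boldsymbol x\sqcup\boldsymbol y$ keeps each nonzero label that does not conflict with another nonzero label. All remaining elements get label $0$. A function $f$ is *$k$-submodular* if, for all $\boldsymbol x,\boldsymbol y$,
$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y).$$

Without constraints, Ward and Živný [12] obtained the ratio $1/3$. Iwata et al. [7] obtained $1/2$, and $k/(2k-1)$ for monotone functions. Aggarwal [1] reached $k/(2k-1)-\varepsilon$ without monotonicity when $k\ge5$. Chen [4] proved that, for every fixed $k\ge2$, the ratio $k/(2k-1)+\varepsilon$ needs exponentially many value queries, even for monotone functions.

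For the intersection of a knapsack and a matroid constraint, Yu et al. [13] gave deterministic algorithms with ratios $\frac16(1-e^{-2})\approx0.144$ in general and $\frac13(1-e^{-3})\approx0.317$ for monotone functions. They later raised the first ratio to $\frac14(1-e^{-4})$ [14]. Zhou et al. [15] developed the multilinear relaxation for $k$-submodular functions. Aggarwal [1] approximated it within $0.4541$ for $k\ge3$ over down-closed regions. With standard rounding (Lemma 2 below), this is the best earlier non-monotone ratio that we know for our problem. For a single constraint, the known ratios are $0.48$ for a matroid [11] and $1/2$ for a knapsack [5]. For $k=1$, Chen et al. [6] characterized the optimal ratio as an infimum over "balanced tests" and attained it in polynomial time.

Our contributions, for nonnegative functions, are the following.

- For every $k\ge3$, we give a randomized polynomial-time algorithm with ratio $\min\{\frac6{11},\frac k{2k-1}\}-\varepsilon$. This improves both ratios of [13], and also the single-constraint ratios above. By [4], it is optimal for $k\ge6$.
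- For every fixed $k\ge2$, we define a constant $\alpha_k$ such that polynomially many value queries give the ratio $\alpha_k-\varepsilon$, while $\alpha_k+\varepsilon$ needs exponentially many. Here computation and access to the constraints are unrestricted. We show that $\alpha_k=k/(2k-1)$ for $k\ge6$, and that this formula fails for $k=3$.

Our first algorithm uses the scheme of Aggarwal [1] (see also Soma [9]), in which one inequality, valid for every optimal solution, drives online gradient ascent. The cone of label pairs also comes from [1]. Moving an optimal solution toward the current solution follows [7, 15], and a weighted potential of the two appears in [11].

The new ingredient is a second, infeasible path that is gradually merged into the first. With one path, our construction would need $2\ln\frac\beta{\beta-1}-\frac1\beta\le1$ to reach the ratio $1/\beta$. This fails at our target ratio for every $3\le k\le7$. The second path uses the nonnegativity of $f$ to cover the deficit.

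Section 2 contains the preliminaries and the algorithm, and Sect. 3 analyzes it. Section 4 treats query complexity. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 k-Submodular Function

For $v\in\mathbb R^k$ write $|v|=\sum_iv_i$, and let $\Delta=\{v\ge0:|v|\le1\}$. Let $\mathbf 1_1,\dots,\mathbf 1_k$ be the unit vectors and put $\mathbf 1_0=0$. We identify a labeling $o$ with the point $(\mathbf 1_{o_e})_{e\in G}$ of $\Delta^G$.

For $x\in\Delta^G$, the *multilinear extension* $F(x)$ is the expected value of $f$ when each $e$ independently takes label $i\geq1$ with probability $x_{e,i}$. Its gradient in the block of $e$ is $\nabla_eF$. Define
$$K=\{v\ge0:\ 2v_i\le|v|\text{ for all }i\}.$$

**Lemma 1** [1, 12, 15]**.** *Let $k\ge2$. A function is $k$-submodular if and only if it is submodular in every orthant and any two distinct labels of an element have marginal gains with nonnegative sum. In that case all second partial derivatives of $F$ are nonpositive, and $\partial_{e,i}F+\partial_{e,j}F\ge0$ for $i\ne j$. The cone $K$ is generated by the vectors $\mathbf 1_i+\mathbf 1_j$ with $1\le i<j\le k$.*

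Thus $F$ is concave in nonnegative directions, and $\nabla_eF\cdot v\ge0$ for $v\in K$. Write $\xi\sqsubseteq\xi'$ if $\xi'-\xi\in K$. We will repeatedly use the rule
$$z\ge x,\quad \xi\sqsubseteq\xi',\quad \xi'\ge0\quad\Longrightarrow\quad\nabla_eF(z)\cdot\xi\le\nabla_eF(x)\cdot\xi'.\tag{1}$$

Let $\omega_j$ be the uniform distribution on $[k]\setminus\{j\}$, and let $b_j=\mathbf 1_j+\omega_j$. For $k\ge3$, both vectors lie in $K$.

### 2.2 k-Submodular Maximization with a Knapsack and a Matroid Constraint

We are given a nonnegative $k$-submodular function $f$ by a value oracle, a matroid $(G,\mathcal L)$ by an independence oracle, weights $w_e\ge0$ and a budget $B$. The problem is
$$\mathrm{OPT}=\max\{f(\boldsymbol x):\ w(U(\boldsymbol x))\le B,\ U(\boldsymbol x)\in\mathcal L\}.\tag{2}$$
Let $P$ be the set of $x\in\Delta^G$ such that $(|x_e|)_e$ lies in the matroid polytope and $\sum_ew_e|x_e|\le B$. The next reduction is standard [3, 8, 15].

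**Lemma 2.** *Suppose that a procedure returns $x\in P$ with $\mathbb EF(x)\ge\alpha\,\mathrm{OPT}$, where $\alpha\le1$, on every instance whose singletons are all feasible. Then, for fixed $\varepsilon>0$, problem (2) has an $(\alpha-O(\varepsilon))$-approximation that uses polynomially many calls and polynomial additional time.*

*Proof.* Assume $\varepsilon\le1/2$ and let $m=\lceil\varepsilon^{-4}\rceil$. Every feasible $\boldsymbol g$ with at most $m$ elements is a candidate. For each such $\boldsymbol g$, form the residual instance with function $f'=f(\boldsymbol g\sqcup\cdot)$, the contracted matroid and the remaining budget $B'$. Delete loops and elements heavier than $\varepsilon^3B'$, and let $\mathrm{OPT}'$ be the residual optimum.

Run the procedure to obtain $x$, and apply swap rounding [3] to $((1-\varepsilon)|x_e|)_e$. This gives an independent set with these marginals and nonpositive pairwise covariances. The expected value of any submodular function on this set is at least its multilinear extension at the marginals. Label each chosen $e$ independently according to $x_e/|x_e|$. The resulting labeling $\boldsymbol r$ satisfies
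$$\mathbb Ef'(\boldsymbol r)\ge F'((1-\varepsilon)x)\ge(1-\varepsilon)F'(x).$$
Keep $\boldsymbol g\sqcup\boldsymbol r$ as a candidate if it is feasible. Finally, return the best candidate.

If $B'=0$, there is no overflow. Otherwise $Y=w(U(\boldsymbol r))/B'$ has, given $x$, mean at most $1-\varepsilon$ and variance at most $\varepsilon^3$. When $Y>1$, the labeling $\boldsymbol r$ splits into at most $3Y$ feasible parts, so $f'(\boldsymbol r)\le3Y\,\mathrm{OPT}'$. On that event also $Y\le2(Y-\mathbb EY)^2/\varepsilon^2$. Hence overflows cost at most $6\varepsilon\,\mathrm{OPT}'$ in expectation.

An optimal solution with at most $m$ elements is found by enumeration. Otherwise, order its elements greedily by marginal gain, and let $\boldsymbol g$ consist of the first $m$. Every later element has gain at most $\mathrm{OPT}/m$ at $\boldsymbol g$, and at most $\varepsilon^{-3}$ of them are deleted. So $\mathrm{OPT}'\ge(1-\varepsilon)\mathrm{OPT}$ for this $\boldsymbol g$. ∎

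### 2.3 Algorithm

Until the end of Sect. 3, let $k\ge3$ and
$$\beta_0=\tfrac{11}6,\qquad\beta=\max\{\beta_0,\,2-\tfrac1k\},\qquad\lambda=\tfrac1{64},\qquad t_0=1-\varepsilon.$$
The algorithm keeps a point of $P$ as a forecast of the optimal solution. It turns each block of the forecast into a path $x(t)\in\Delta$, where $t$ decreases from $t_0$ to $0$.

Fix one block $\pi\in\Delta$, and name its labels so that $\pi_1\ge\dots\ge\pi_k$. Put
$$p=|\pi|,\quad\pi_0=1-p,\quad q=\pi_1,\quad d=(2q-p)^+,\quad\bar b=\sum_{j\ge1}\pi_jb_j,\quad\bar\omega=\sum_{j\ge1}\pi_j\omega_j,\quad m=\beta_0-t.$$

**Definition 1.** *A vector $u\ge0$ is a* flow *at time $t$, with* covers *$\kappa^0,\dots,\kappa^k\in K$, if $\kappa^j_i\ge u_i$ whenever $i\ne j$, and*
$$\beta u=\pi+t\sum_{j=0}^k\pi_j\kappa^j.\tag{3}$$

**Flow for $p\le1/2$.** Put $\pi^\circ=\pi-d\mathbf 1_1$, $g=\frac d{m+tq}$ and $r=\frac{t(1-q)g}{\beta_0-tq}$. Take
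$$u=\frac{\beta_0}\beta\Big(\frac{\pi^\circ}m+g\mathbf 1_1+r\omega_1\Big),\qquad\kappa^1=\frac{\pi^\circ}m+r\omega_1,\qquad\kappa^j=\frac{\pi^\circ}m+gb_1\quad(j\ne1).$$

**Flow for $p>1/2$.** Put $u^\circ_i=\frac{\pi_i}{\beta-t+t\pi_i}$ for $i\in[k]$, and $\gamma=(u^\circ_1-\sum_{i\ge3}u^\circ_i)^+$. Let $\psi$ be zero except for $\psi_3=\min\{\gamma,(\gamma+u^\circ_2-u^\circ_3)/2\}$ and $\psi_2=\gamma-\psi_3$. Take
$$u=u^\circ+\frac t\beta\psi,\qquad\kappa^0=u^\circ+\psi,\qquad\kappa^j=\kappa^0-u^\circ_j\mathbf 1_j\quad(j\ge1).$$

**The path.** If $p\le1/8$ and $d>0$, call the block *active* and define
$$\theta=(1-p)d\min\Big\{\frac25,\frac{\beta_0\lambda}{2p}\Big\},\quad\delta=\frac\theta{\beta\lambda},\quad\eta=\frac{2t\theta(p-q)}{(1-p)(\beta-t)},\quad\zeta=\frac{(1-p)\theta}\beta\Big(t-\frac56t^2\Big),$$
$$x^\circ=\frac{5\lambda}8\sum_{j\ge2}\pi_jb_j+\frac{3\lambda(p-d)}{16p}\,\bar b.$$
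For an active block, $p-d=2(p-q)$, $\delta\le(1-p)/2$ and $|x^\circ|=\lambda(p-d)$. For all other blocks, $\theta,\delta,\eta,\zeta$ and $x^\circ$ are zero. Finally, let
$$\nu=\lambda t\,\bar b+\eta b_1-\zeta\omega_1,\qquad\Lambda=\frac{|u|+|\nu|}{1-t|u|}.$$
A dot denotes $-\mathrm d/\mathrm dt$. The path is the solution of
$$x(t_0)=x^\circ,\qquad\dot x=v:=(1-|x|)\big((1+t\Lambda)u+\nu\big).\tag{4}$$

**Algorithm 1** (the procedure used in Lemma 2)

1. Set $\pi^{(1)}=0\in P$.
2. For $l=1,\dots,R$:
   - Solve (4) for every block of $\pi^{(l)}$, and let $x^{(l)}=(x_e(0))_e$.
   - Estimate the vector $Z(\pi^{(l)})$ of Lemma 5 by sampling.
   - Take a step from $\pi^{(l)}$ along the estimate, and project onto $P$ to obtain $\pi^{(l+1)}$.
3. Return $x^{(l)}$ for a uniformly random $l$.

The number of rounds and the step size are fixed in the proof of Theorem 1.

## 3 Analysis for Non-monotone k-Submodular Maximization with a Knapsack and a Matroid Constraint

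We check the flows, prove that the path stays feasible, and then compare its endpoint with an optimal solution.

**Lemma 3.** *Both constructions give flows, and $u+\nu\ge0$. An active block satisfies $(1-p)(g-r)\ge\theta$.*

*Proof.* In both cases (3) follows by substitution. For $p\le1/2$, the other conditions hold because $\pi^\circ\in K$ and $r\le g$.

For $p>1/2$, only $\kappa^j\in K$ needs an argument. Either $\psi_2=0$, or $\kappa^0_2=\kappa^0_3\le u_3^\circ+\gamma\le u^\circ_1$. In both cases the entries of $\kappa^0$ are nonincreasing.

- For $j\ne1$, the largest entry of $\kappa^j$ is $u_1^\circ$. The others sum to at least $\sum_{i\ge3}u^\circ_i+\gamma\ge u^\circ_1$.
- For $j=1$, the largest entry is $\kappa_2^0$. Either it equals $\kappa^0_3$, or $\psi_2=0$ and $\sum_{i\ge3}\kappa^0_i\ge u^\circ_1\ge\kappa_2^0$.

Now consider an active block, and put
$$D(q)=(m+tq)(\beta_0-tq)=\beta_0m+t^2q(1-q).$$
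For $q\le1/8$ we have $D(q)\le1.08\beta_0m$. So $g-r=dm/D(q)\ge2d/5$, which gives $(1-p)(g-r)\ge\theta$. It follows that $\beta\zeta\le t(1-q)g\le\beta_0r$, and hence $u+\nu\ge0$. For other blocks, $\nu\ge0$. ∎

**Lemma 4.** *We have $1-t|u|\ge(1-t)/3$. Along the path, $v\ge0$ and $|x(t)|\le p$.*

*Proof.* The first claim follows from the bounds on $|u|$ proved below. With Lemma 3, it gives $\Lambda\ge0$. Since $|v|=(1-|x|)\Lambda$,
$$1-|x(t)|=(1-|x^\circ|)\exp\Big(-\int_t^{t_0}\Lambda\Big).$$
So $v\ge0$, and for $p<1$ it remains to show that
$$-\ln(1-|x^\circ|)+\int_0^1\Lambda\,\mathrm dt\le\ell(p):=-\ln(1-p).\tag{5}$$
Put $L=\ln(11/5)=0.788457\ldots$

For $p\le1/2$, we have $|u|=(\beta_0/\beta)A$, where
$$A=\frac pm+dE(q),\qquad E(q)=\frac{tN(q)}{mD(q)},\qquad N(q)=\beta_0(1-2q)-t(1-q-q^2).$$
We claim that $qE(q)\le t/20$ for $q\le1/2$. With $y=1-t$,
$$mD-20qN=\big(q-\tfrac16\big)^2\big(\tfrac{275}6-20q\big)+y\big[\tfrac{55}{18}-\tfrac{62}3q+\tfrac{62}3q^2+20q^3\big]+y^2\big[\tfrac{11}6-(\tfrac76-y)q(1-q)\big].$$
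The first bracket is convex in $q$. At $q=1/6$ it is positive and has slope in $(-13,0)$. So the right side is at least $35(q-\frac16)^2-13y|q-\frac16|+\frac32y^2\ge0$, which proves the claim. As $d\le q$,
$$A\le p/m+t/20\le0.65.\tag{6}$$
Put $\zeta_0=\beta\zeta/\beta_0$. Since $\zeta_0\le r\le A$,
$$\Lambda\le\frac{A-\zeta_0+2\lambda tp+2\eta}{1-tA}.\tag{7}$$

**Case 1: $p\le2/9$.** We compare $A$ with $A_*=p/m+pE(p)$. For $q\in[p/2,p]$ we have $0\le2q-p\le q$, $N>0$, $N'<0$ and $0\le qD'/D\le0.1$. Therefore
$$\frac{\mathrm d}{\mathrm dq}\big[(2q-p)E(q)\big]\ge\frac{t\,(1.9N+qN')}{mD},\qquad1.9N+qN'=\beta_0(1.9-5.8q)-t(1.9-2.9q-3.9q^2).$$
The last expression decreases in $q$. It is positive at $q=2/9$, and at least $0.8m$ at $q=1/8$. Thus $A\le A_*$. Here a block with $d=0$ has the same $A$ as one with $q=p/2$.

If $p\le1/8$, the derivative is at least $0.74E(0)$, where $E(0)=t/(\beta_0m)$. Also $2\eta\le\beta_0^2\lambda E(0)(p-d)\le0.053E(0)(p-d)$. Hence
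$$A+2\eta\le A_*-0.317E(0)(p-d)\qquad(p\le1/8).\tag{8}$$

Next put $\tau=tp$, $a_0=\frac{\beta_0+t}{\beta_0m}$ and $a_1=\frac{3t-\beta_0}{\beta_0m^2}$. Then
$$\frac{A_*}{1-tA_*}=p\,\frac{\beta_0+t-2\tau}{\beta_0m-\beta_0\tau+\tau^2}\le p(a_0+a_1\tau)\le2.1p.$$
After clearing the denominator, the first inequality reads $\tau^2(a_0-(\beta_0-\tau)a_1)\ge0$. This is clear if $a_1\le0$. Otherwise it follows from $\beta_0m^2(a_0-\beta_0a_1)=2\beta_0^2-3\beta_0t-t^2>0$.

In particular, $1/(1-tA_*)\le1+2.1tp$. Since $\int_0^1a_0=2L-\frac6{11}$ and $\int_0^1ta_1=\frac{12}5+\frac{18}{11}-5L$, we obtain
$$\int_0^1\frac{A_*+2\lambda tp}{1-tA_*}\,\mathrm dt\le1.0471p+0.116p^2.\tag{9}$$
For $p>1/8$, this is at most $p+p^2/2\le\ell(p)$, which proves (5).

For $0<p\le1/8$, we have $\int_0^1\zeta_0=dS$, where
$$S=(1-p)^2\min\Big\{\frac8{165},\frac1{576p}\Big\}<0.049.$$
Moreover, $\int_0^1E(0)=L-\frac6{11}>0.243$ and $-\ln(1-|x^\circ|)\le0.016(p-d)$. By (7)–(9), the left side of (5) is at most
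$$1.0471p+0.116p^2-dS-0.061(p-d)\le p\,(1.0471+0.116p-S).$$
This is at most $p+p^2/2$ provided that $S+0.384p\ge0.0471$. For the two terms of the minimum,
$$\tfrac8{165}(1-2p)+0.384p>0.048,\qquad\frac{1-2p}{576p}+0.384p\ge2\sqrt{\frac{0.384}{576}}-\frac1{288}>0.048.$$

**Case 2: $2/9<p\le1/2$.** Since $tm\le121/144$, (6) gives $mA\le p+0.0421$. By (7),
$$\int_0^1\Lambda\le I(p):=(1.027p+0.0421)\int_0^1\frac{\mathrm dt}{\beta_0-t(p+1.0421)}.$$
The function $I$ is a product of nonnegative increasing convex functions, so it is convex. Evaluating the logarithm gives
$$I(2/9)<0.2503,\qquad I(1/3)<0.388,\qquad I(1/2)<0.664.$$
The tangent of $\ell$ at $2/9$ exceeds $0.2513$ at $2/9$ and $0.394$ at $1/3$. Its tangent at $2/5$ exceeds $0.399$ at $1/3$ and $0.677$ at $1/2$. As $\ell$ is convex, $I\le\ell$ on $[2/9,1/2]$.

**Case 3: $p>1/2$.** Any bound $|u|\le p/\Gamma$ with $\Gamma>tp$ gives
$$\Lambda\le\frac{p(1+2\lambda t\Gamma)}{\Gamma-tp}.\tag{10}$$
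We prove such a bound with $\Gamma=0.6(1-p)+1.3(1-t)+tp$.

At times when $\gamma=0$, Jensen's inequality and $1/k\ge2-\beta$ give
$$\frac p{|u|}\ge\beta-t+\frac{tp}k\ge tp+\beta(1-t)+(\beta-1)t(1-p)\ge\Gamma.$$
The last step uses $\beta-1\ge0.6$ and $\beta\ge1.3+0.6(1-p)$.

At times when $\gamma>0$, put $p'=\pi_1+\pi_2$ and $c=\sqrt{1+t/\beta_0}$. Then
$$|u|=\Big(1+\frac t\beta\Big)u^\circ_1+u^\circ_2+\Big(1-\frac t\beta\Big)\sum_{i\ge3}u^\circ_i\le\frac{c^2\pi_1}{m+t\pi_1}+\frac{\pi_2}{m+t\pi_2}+\frac{p-p'}{\beta_0}.$$
We may assume $t>0$. By the Cauchy–Schwarz inequality, $\frac{c^2}{m+t\pi_1}+\frac1{m+t\pi_2}\ge\frac{(c+1)^2}{2m+tp'}$. So the first two terms sum to at most
$$\frac{(c^2+1)p'+m(c-1)^2/t}{2m+tp'}.$$
With $y=t/\beta_0$, we have $m(c-1)^2/t=\frac{y(1-y)}{(1+c)^2}\le\frac{y(1-y)}{4+y}\le\frac1{17}$. Thus
$$|u|\le\frac{(2+t/\beta_0)p'+1/17}{2m+tp'}+\frac{p-p'}{\beta_0}.$$
The right side is nondecreasing in $p'\le1$, because
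$$\beta_0\big(2m(2+t/\beta_0)-t/17\big)-(2m+t)^2=t(2\beta_0-3t-\beta_0/17)\ge0.$$
Taking $p'=p>1/2$ yields $|u|\le p\,(\frac{36}{17}+\frac{6t}{11})/(2m+tp)$.

Now $2m+tp-(\frac{36}{17}+\frac{6t}{11})\Gamma$ is affine in $p$. It is at least $0.278-0.679t+0.436t^2$ at $p=1/2$, and at least $0.913-1.074t+0.163t^2$ at $p=1$. Both quadratics are positive on $[0,1]$. So $|u|\le p/\Gamma$ at all times.

Since $t\Gamma\le1$, (10) gives
$$\int_0^1\Lambda\le\frac{33}{32}\cdot\frac p{1.3}\Big(\ell(p)+\ln\big(\tfrac{19}6-p\big)\Big).$$
It therefore suffices that $\ln(\frac{19}6-p)\le(1.26-p)\ell(p)/p$. In the power series of the right side, all coefficients from $p^4$ onward are positive. Hence
$$(1.26-p)\frac{\ell(p)}p\ge1.26-0.37p-0.08p^2-0.019p^3\ge1.153-0.315p-0.049p^2\ge\ln\big(\tfrac{19}6-p\big).\qquad∎$$

From now on, $x(t)\in\Delta^G$ collects the paths of all blocks. The second path is $\hat x_e(t)=x_e(t)+\delta\mathbf 1_1$. As before, the parameters and the label names depend on $e$. Let $M$ be the largest value of $f$ on a labeling with at most one element. By Lemma 1, $|\partial_{e,i}F|\le M$.

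**Lemma 5.** *For every $\pi\in P$ there is a vector $Z(\pi)$ such that every labeling $o$ satisfies*
$$\beta F(x(0))\ge t_0f(o)-\langle Z(\pi),\,o-\pi\rangle.$$
*Its entries are explicit integrals of gradients of $F$ at points determined by $\pi$, and they are $O(M/\varepsilon)$ in absolute value.*

*Proof.* For an element $e$, write $j=o_e$ and $s=|x_e|$. Define $z_e=x_e+(1-s)\mathbf 1_j$ and
$$(\hat z_e,\tilde z_e)=\begin{cases}(z_e+\delta b_1,\ z_e+\delta\mathbf 1_1)&\text{if }j=0,\\(z_e+\delta(\mathbf 1_1-\mathbf 1_j),\ z_e)&\text{if }j\ge1.\end{cases}$$
Since $s+2\delta\le1$, the points $\hat x,z,\hat z,\tilde z$ lie in $\Delta^G$. All of them dominate $x$, and $\hat z\ge\hat x$. Put $\rho=\exp(\lambda t^2/2)-1\le0.51\lambda t^2$ and
$$\Phi=tF(z)+(\beta-t)F(x),\qquad\hat\Phi=tF(\hat z)+(\beta-t)F(\hat x),\qquad\Psi=\frac{\Phi+\rho\hat\Phi}{1+\rho}.$$
Then $\Psi(0)=\beta F(x(0))$ and
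$$(1+\rho)\dot\Psi=\dot\Phi+\rho\dot{\hat\Phi}+\lambda t(\Phi-\hat\Phi).\tag{11}$$
We bound (11) from below by a sum over the elements. Write $y=\nabla_eF(x)$, $\hat y=\nabla_eF(\hat x)$ and $a=\nabla_eF(z)$. A condition in square brackets denotes its indicator.

*Step 1: moving the paths.* Put
$$h=1-s+t|v|=(1-s)(1+t\Lambda),\qquad\bar\kappa^j=h\kappa^j+(1-s)(\lambda t\bar b+\eta b_1),\qquad c^j=\beta v-h\mathbf 1_j-t\bar\kappa^j.$$
Then $\bar\kappa^j\in K$, and $\bar\kappa^j_i\ge v_i$ for $i\ne j$. By (3),
$$\sum_{j=0}^k\pi_jc^j=(1-s)\big((\beta-t)(\lambda t\bar b+\eta b_1)-\beta\zeta\omega_1\big).\tag{12}$$
We have
$$\dot\Phi=F(x)-F(z)+\sum_e\big((\beta-t)\,y\cdot v+t\,a\cdot(v-|v|\mathbf 1_j)\big).$$
Concavity gives $F(z)-F(x)\le\sum_e(1-s)\,y\cdot\mathbf 1_j$. Apply (1) with $\xi=|v|\mathbf 1_j-v$ and $\xi'=\xi+\bar\kappa^j\ge0$. This gives $\dot\Phi\ge\sum_ey\cdot c^j$.

For an active block with $j=0$ we can do better. Lemmas 3 and 4 give $h(g-r)\ge\theta$. Hence $\bar\kappa^0-\theta b_1\in K$ and $\bar\kappa^0-v-\theta\omega_1\ge0$. So (1) also applies with $\xi=\theta\mathbf 1_1-v$ and $\xi'=\bar\kappa^0-v-\theta\omega_1$. We obtain
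$$\dot\Phi-\sum_{e:\,o_e=0}t\theta a_1\ge\sum_ey\cdot\big(c^j+[j=0]\,t\theta\omega_1\big).\tag{13}$$
On the second path, $\hat z_e-\hat x_e$ equals $\delta\omega_1$ for $j=0$, and $(1-s-\delta)\mathbf 1_j$ otherwise. The first argument therefore gives
$$\dot{\hat\Phi}\ge\sum_e\hat y\cdot\hat c^j,\qquad\hat c^j=c^j+\delta\mathbf 1_j-[j=0]\,\delta\omega_1.\tag{14}$$

*Step 2: merging the paths.* We use the identity
$$\hat\Phi-\Phi=\beta\big(F(\tilde z)-F(z)\big)+t\big(F(\hat z)-F(\tilde z)\big)+(\beta-t)\big(F(\hat x)-F(\tilde z)\big)+(\beta-t)\big(F(z)-F(x)\big).$$
By concavity, $F(\tilde z)-F(z)\le\sum_{e:\,o_e=0}\delta a_1$. For $j=0$, we have $\hat z_e-\tilde z_e=\delta\omega_1$ and $\hat x_e=\tilde z_e$. For $j\ge1$,
$$\hat z_e-\tilde z_e\sqsubseteq[j\ge2]\,2\delta\mathbf 1_1,\qquad\hat x_e-\tilde z_e\sqsubseteq[j\ge2]\,2\delta\mathbf 1_1+(1-s-\delta)\omega_j.$$
Integrate (1) along the two segments that start at $\tilde z$, and use $\beta\lambda\delta=\theta$. This gives
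$$\lambda t(\Phi-\hat\Phi)\ge-\sum_{e:\,o_e=0}t\theta a_1-\lambda t\sum_ey\cdot\chi^j,\tag{15}$$
where $\chi^0=t\delta\omega_1$ and, for $j\ge1$,
$$\chi^j=(\beta-t)\big((1-s)b_j-\delta\omega_j\big)+[j\ge2]\,2\beta\delta\mathbf 1_1.$$
By (11) and (13)–(15), we have $(1+\rho)\dot\Psi\ge\sum_eC_{e,o_e}$, where
$$C_{e,j}=y\cdot\big(c^j+[j=0]\,t\theta\omega_1-\lambda t\chi^j\big)+\rho\,\hat y\cdot\hat c^j.$$
The numbers $C_{e,0},\dots,C_{e,k}$ do not depend on $o$.

*Step 3: averaging over the forecast.* We show that $\sum_j\pi_jC_{e,j}\ge0$. Use (12). In the average coefficient of $y$, the multiples of $\bar b$ cancel. Also $s\le p$ gives
$$(1-s)(\beta-t)\eta b_1\sqsupseteq2t\theta(p-q)\mathbf 1_1=2\lambda t\beta\delta(p-q)\mathbf 1_1.$$
So, in the order $\sqsubseteq$, this average coefficient is at least
$$(\pi_0t\theta-\lambda t^2\pi_0\delta-\beta\zeta)\,\omega_1+\lambda t(\beta-t)\delta\,\bar\omega.$$
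Since $\pi+\bar\omega=\bar b\in K$, we also have $-\sum_j\pi_j\hat c^j\sqsubseteq(\beta\zeta+\pi_0\delta)\omega_1+\delta\bar\omega$. Using (1) to pass from $\hat y$ to $y$, we find
$$\sum_j\pi_jC_{e,j}\ge\delta\big(\lambda t(\beta-t)-\rho\big)\,y\cdot\bar\omega+\pi_0\theta\Big(\frac56t^2-\frac{t^2}\beta-\frac\rho{\beta\lambda}-\rho\big(t-\tfrac56t^2\big)\Big)\,y\cdot\omega_1.$$
Both inner products are nonnegative, and $\rho\le\lambda t(\beta-t)$. The large parenthesis is at least $t^2(\frac56-\frac{1.51}{\beta_0}-0.153\lambda)\ge0$.

*Step 4: the starting value.* Let $t=t_0$ and $\mu=\rho/(1+\rho)\le\lambda/2$. Here we use nonnegativity at the possibly infeasible point $\hat x$. Since $F(\hat x)\ge0$, $F(x)\geq0$ and $(1-\mu)(\beta-t_0)\ge0.8$,
$$\Psi(t_0)\ge t_0\big(F(z)+0.8F(x)+\mu(F(\hat z)-F(z))\big).$$
Put $\bar y=\int_0^1\nabla_eF(\tau x^\circ)\,\mathrm d\tau$. Then
$$F(x)\ge\sum_e\bar y\cdot x^\circ_e,\qquad F(z)\ge f(o)-\sum_e|x^\circ_e|\,\bar y\cdot\mathbf 1_j,\qquad F(z)-F(\hat z)\le\sum_e[j\ge2]\,2\delta\,\bar y\cdot\mathbf 1_j.$$
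The first bound uses $F(0)\ge0$. The second integrates (1) from $o$ to $z$, using $x_e^\circ\in K$. The third integrates (1) from $\hat z$ to $z$, using $z_e-\hat z_e\sqsubseteq[j\ge2]\,2\delta\mathbf 1_j$. Thus $\Psi(t_0)\ge t_0f(o)+\sum_eC^\circ_{e,o_e}$, where
$$C^\circ_{e,j}=t_0\,\bar y\cdot\big(0.8x_e^\circ-|x^\circ_e|\mathbf 1_j-[j\ge2]\,2\mu\delta\mathbf 1_j\big).$$
These numbers vanish for an inactive block. For an active block,
$$0.8x^\circ_e=\frac\lambda2\sum_{j\ge2}\pi_jb_j+\frac{0.15}p|x^\circ_e|\,\bar b.$$
As $2\mu\delta\le\lambda/2$ and $p\le1/8$, it follows that $\sum_j\pi_jC^\circ_{e,j}\ge0$.

*Conclusion.* Put $H_{e,j}=C^\circ_{e,j}+\int_0^{t_0}C_{e,j}/(1+\rho)\,\mathrm dt$. We have shown that
$$\beta F(x(0))\ge t_0f(o)+\sum_eH_{e,o_e},\qquad\sum_{j=0}^k\pi_{e,j}H_{e,j}\ge0.$$
So $Z_{e,j}=H_{e,0}-H_{e,j}$ satisfies the stated inequality. By Lemma 4, every coefficient vector above has $\ell_1$-norm $O(1/\varepsilon)$, which bounds the entries of $Z$. ∎

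**Theorem 1.** *For $k\ge3$ and fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible solution of problem (2) with expected value at least*
$$\Big(\min\Big\{\frac6{11},\frac k{2k-1}\Big\}-\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* By Lemma 2, it suffices to analyze Algorithm 1 when all singletons are feasible. Then $M\le\mathrm{OPT}$, and we may assume $M>0$. Lemma 4 gives $x^{(l)}\in P$.

The coefficients in (4) are bounded and Lipschitz in $t$, with constants polynomial in $k$ and $1/\varepsilon$. The second partial derivatives of $F$ are at most $2M$ in absolute value. So numerical integration and sampling estimate every entry of $Z(\pi^{(l)})$ to within $\varepsilon M/n$ in polynomial time, with total failure probability at most $\varepsilon$. The points $x^{(l)}$ are computed to inverse-polynomial accuracy and rounded down. Projection onto $P$ is a convex quadratic program with a polynomial-time separation oracle.

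The diameter of $P$ is at most $\sqrt{2n}$, and the estimates have norm at most some $Z_{\max}=O(M\sqrt{nk}/\varepsilon)$. With step size $\sqrt{2n/R}/Z_{\max}$, projected gradient ascent has regret at most $Z_{\max}\sqrt{2nR}$ against every point of $P$ [16]. Take $R=\Theta(n^2k/\varepsilon^4)$, and let $o$ be optimal. When all estimates are accurate,
$$\frac1R\sum_{l=1}^R\langle Z(\pi^{(l)}),\,o-\pi^{(l)}\rangle\le O(\varepsilon M).$$
Lemma 5 now gives $\mathbb EF(x^{(l)})\ge(1/\beta-O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Analysis for the Value Query Threshold

In this section $k\ge2$ is fixed, and constants may depend on it. Only value queries are counted. The following definition extends the balanced tests of [6] to $k$ labels.

Take a finite set $V$ and, for each $e\in V$, a rational distribution $\pi_e$ on $\{0,\dots,k\}$. A point $X$ has one block $X_{e,j}\in\Delta$ for each pair with $\pi_{e,j}>0$. Put $x_e(X)=\sum_j\pi_{e,j}X_{e,j}$. For $x\in\Delta^V$, let $\operatorname{diag}x$ be the point with blocks $X_{e,j}=x_e$. Let $X^*$ be the point with blocks $\mathbf 1_j$.

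**Definition 2.** *A* balanced model *consists of $V$, $\pi$ and a polynomial $J(X)$ with $J(X^*)>0$ such that:*

1. *on its domain, $J\ge0$, all second partial derivatives are nonpositive, and $\partial_{e,j,i}J+\partial_{e,j,i'}J\ge0$ for $i\ne i'$;*
2. *for all $x$ and $e$, the vector $\nabla_{e,j}J(\operatorname{diag}x)/\pi_{e,j}$ does not depend on $j$.*

*Let $\alpha_k$ be the infimum, over all balanced models, of the* gap
$$\frac{\max\{J(\operatorname{diag}x):\ |x_e|\le1-\pi_{e,0}\text{ for all }e\}}{J(X^*)}.$$

A constant $J$ shows that $\alpha_k\le1$. The lower bound adapts the smoothing method of Vondrák [10], as in [6].

**Lemma 6.** *For every $\varepsilon>0$, a randomized $(\alpha_k+\varepsilon)$-approximation for problem (2) needs $\exp(\Omega(n))$ value queries, even for a partition matroid and zero weights.*

*Proof.* Fix a model with gap below $\alpha_k+\varepsilon/4$, scaled so that $J(X^*)=1$. Put
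$$\bar J(X)=J(\operatorname{diag}x(X)),\qquad W=J-\bar J,\qquad Q=\|X-\operatorname{diag}x(X)\|^2.$$
The function $\bar J$ satisfies condition 1. By condition 2, both $W$ and $\nabla W$ vanish where $Q=0$. Hence $W=O(Q)$ and $\nabla W=O(\sqrt Q)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\tau>0$, let $\varphi(Q)=\psi(\tau\ln(Q/\tau))$, with $\varphi(0)=0$. Then $Q\varphi'$ and $Q^2\varphi''$ are $O(\tau)$. Define
$$J'=\bar J+\varphi(Q)W+\frac\varepsilon4\Big(1-\exp\Big(-\sum_e|x_e(X)|\Big)\Big).$$
Up to $O(\tau)$, the first and second derivatives of $\bar J+\varphi W$ are convex combinations of those of $\bar J$ and $J$. The last term of $J'$ has positive first derivatives and negative second derivatives, all bounded away from zero. So for small $\tau$, the function $J'$ satisfies condition 1 with strict derivative inequalities. Also $J'(X^*)\ge1-O(\tau)$.

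Create $N$ copies of each $e\in V$. Split them uniformly at random into groups $(e,j)$ of sizes $N\pi_{e,j}$. For a labeling, let $X_{e,j}$ record the label frequencies in group $(e,j)$, and let $f=J'(X)$. This function is nonnegative and submodular in every orthant. Two marginal gains of one element sum to at least $\Omega(1/N)-O(1/N^2)$. So $f$ is $k$-submodular for large $N$.

The matroid allows at most $N(1-\pi_{e,0})$ copies of $e$. Giving label $j$ to group $(e,j)$ is feasible and has value $J'(X^*)$.

For a fixed labeling, $x(X)$ does not depend on the random split. By Hoeffding's inequality, $\varphi(Q)=0$ except with probability $\exp(-\Omega(N))$. In that case $f$ agrees with a reference function that does not depend on the split and whose feasible values are at most $\alpha_k+\varepsilon/2$.

Apply a union bound to the queries and the output of the run on the reference function. For a small constant $c>0$, an algorithm with at most $\exp(cN)$ queries then has expected value at most $\alpha_k+\varepsilon/2+o(1)$. For small $\tau$, this is less than $(\alpha_k+\varepsilon)J'(X^*)$. ∎

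For the converse, we show that a distribution of instances on which no query is informative is close to a balanced model.

**Lemma 7.** *Let $(f,o)$ be a finitely supported random pair, where $f:(k+1)^G\to[0,1]$ is $k$-submodular and $o$ is a labeling. Let $0<\eta<1$, and suppose that $|\mathrm{Cov}([o_e=j],f(\boldsymbol s))|\le\eta$ for all $e,j,\boldsymbol s$. Then some $x\in\Delta^G$ with $|x_e|\le\Pr[o_e\ne0]$ for all $e$ satisfies*
$$\mathbb EF(x)\ge\alpha_k\,\mathbb Ef(o)-O(n^3\eta^{1/3}).$$

*Proof.* Let $\xi=\eta^{1/3}$. Let $o'$ equal $o$ with probability $1-\xi$, and otherwise be an independent uniform labeling. Choose rational distributions $\pi_e$ with $|\pi_{e,j}-\Pr[o'_e=j]|\le\eta$ and $\pi_{e,j}=\Omega(\xi)$. Define
$$J_0(X)=\mathbb EF\big((X_{e,o'_e})_e\big),\qquad r_{e,j}(x)=\mathbb E\big[([o'_e=j]-\pi_{e,j})\nabla_eF(x)\big].$$
Then $J_0$ satisfies condition 1, $\sum_jr_{e,j}=0$, and
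$$\nabla_{e,j}J_0(\operatorname{diag}x)=\pi_{e,j}\,\mathbb E\nabla_eF(x)+r_{e,j}(x).$$
A derivative of $F$ of order at most three is an average of signed sums of at most eight values of $f$. So $r_{e,j}$ and its derivatives of order at most two are $O(\eta)$.

Write $x=x(X)$ and $S=\sum_e|x_e|\le n$. Put
$$J(X)=J_0(X)-\sum_{e,j}r_{e,j}(x)\cdot(X_{e,j}-x_e)+\sigma(1+4nS-S^2).$$
On the diagonal, the middle sum vanishes and its gradient in block $(e,j)$ is $r_{e,j}$. So $J$ satisfies condition 2.

The middle sum and its first and second partial derivatives are $O(n\eta)$. The polynomial $1+4nS-S^2$ is at least $1$. Its first partial derivatives are $\Omega(\xi)$, and its second partial derivatives are at most $-\Omega(\xi^2)$. Hence a suitable $\sigma=\Theta(n\eta/\xi^2)=\Theta(n\xi)$ makes $J$ a balanced model with $J>J_0$.

Now $J(X^*)\ge\mathbb Ef(o)-\xi$ and $J(\operatorname{diag}x)=\mathbb EF(x)+O(n^3\xi)$. By the definition of $\alpha_k$, some $x$ with $|x_e|\le1-\pi_{e,0}$ satisfies the claimed bound. Lowering each $|x_e|$ by at most $\xi+\eta$ gives $|x_e|\le\Pr[o_e\ne0]$, and costs only $O(n\xi)$. ∎

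The last step conditions on queries until all covariances are small, in the spirit of correlation rounding [2].

**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$. With unrestricted computation and unrestricted access to the constraints, problem (2) has a randomized $(\alpha_k-\varepsilon)$-approximation that makes polynomially many value queries. Every $(\alpha_k+\varepsilon)$-approximation needs exponentially many.*

*Proof.* The second claim is Lemma 6. For the first, we construct the procedure required by Lemma 2.

Fix the constraints, with all singletons feasible. Compute $M$, which we may assume to be positive, and divide $f$ by $(n+1)M$. Then $f$ takes values in $[0,1]$, and $\mathrm{OPT}\ge1/(n+1)$.

A *test* at $\boldsymbol s$ queries $f(\boldsymbol s)$ and draws a bit with that mean. Consider decision trees of depth at most $\lceil n/\eta^3\rceil$ whose internal nodes are tests. Their leaves are points of a fixed finite $\eta$-net of $P$ in the $\ell_1$-norm. There are finitely many such trees. Against a pair $(f,o)$ with $o$ feasible, the payoff of a tree is $\mathbb EF(\text{output})-\alpha_kf(o)$.

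Given a finitely supported prior on pairs, build a tree as follows.

- If the current posterior violates the hypothesis of Lemma 7 at some $e,j,\boldsymbol s$, test $\boldsymbol s$.
- Otherwise, stop and output the net point nearest to the point $x$ of Lemma 7. We have $x\in P$, because the posterior marginals of $o$ lie in $P$.

The posterior probabilities $\Pr[o_e=j]$ are martingales, and their squares sum to at most $n$. At a test, the updated value of one of them has covariance larger than $\eta$, in absolute value, with the observed bit. By the Cauchy–Schwarz inequality, its conditional variance is at least $4\eta^2$. So the expected number of tests is at most $n/(4\eta^2)$, and the depth limit is reached with probability at most $\eta$. The expected payoff is therefore at least $-O(n^3\eta^{1/3})$.

By the minimax theorem, for each finite set of pairs, some distribution over trees achieves this payoff against all of them. The distributions over trees form a compact simplex, so a single distribution works for every pair. Take $o$ optimal and $\eta=(c\varepsilon/n^4)^3$, where $c>0$ is a small constant. Then $\mathbb EF(\text{output})\ge(\alpha_k-\varepsilon)\mathrm{OPT}$, with polynomially many queries. Apply Lemma 2 and rescale $\varepsilon$. ∎

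**Corollary 1.** *We have $\alpha_k=k/(2k-1)$ for every $k\ge6$. Moreover,*
$$\tfrac6{11}\le\alpha_5\le\tfrac59,\qquad\tfrac6{11}\le\alpha_4\le\tfrac47,\qquad\tfrac6{11}\le\alpha_3\le2^{2/3}-1<\tfrac35.$$

*Proof.* The lower bounds follow from Theorem 1 and Lemma 6. The bound $\alpha_k\le k/(2k-1)$ follows from Theorem 2 and the result of [4] stated in Sect. 1.

For $k=3$, take four elements. If $N_1$ of them have label $1$ and $N_2$ have another nonzero label, let
$$f=\tfrac43[N_1\ge1]-\tfrac13N_1+\tfrac13N_2.$$
This function is nonnegative, and it is $k$-submodular by Lemma 1. Take $|V|=1$, $\pi_0=3/4$, $\pi_1=1/4$ and $J(X_0,X_1)=F(X_1,X_0,X_0,X_0)$. By symmetry, this is a balanced model with $J(X^*)=1$. Its gap is
$$\max_{0\le y\le1/4}\Big(\tfrac43\big(1-(1-y)^4\big)+\tfrac13-\tfrac83y\Big)=2^{2/3}-1,$$
attained at $y=1-2^{-1/3}$. ∎

## 5 Discussion

For $k\ge6$, adding a knapsack and a matroid constraint does not lower the optimal ratio $k/(2k-1)$ of nonnegative $k$-submodular maximization. For $k=3,4,5$, our polynomial-time ratio is $6/11-\varepsilon$. Theorem 2 characterizes the query threshold in these cases, but we have not evaluated it, and we do not know whether it can be approached in polynomial time. For $k=2$, we prove only the query result. Unlike the algorithms of [13], ours are randomized.
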